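\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\D}{\mathcal D}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{An exact Gaussian comparison behind Talagrand's convex distance inequality, with applications to Rademacher processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of independent random variables whose differences are bounded in quadratic mean is known to be sub-Gaussian. We prove that it is dominated by the Gaussian law itself. For every convex test function with a convex derivative, the largest possible expectation, over all product spaces and all such centered functions, is exactly the Gaussian one. We also show that both tails are bounded by a numerical multiple of the true Gaussian tail. As a consequence, the concentration rate of Talagrand's convex distance is of exact order $t^{-2}e^{-t^2/4}$. For suprema of Rademacher processes over subsets of the unit ball, the extremal law is normal with variance $2$. The proofs run Marton's coupling in a random order and replace the entropy by the Legendre transform of a solution of the heat equation.
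\end{abstract}

\section{Introduction}

Concentration inequalities allow the statistician to treat many functions of independent variables as if they were Gaussian. Massart and Rivoirard \cite{MR} illustrate this principle by going from a transportation inequality to Talagrand's convex distance, then to Rademacher processes, and finally to model selection theorems that were first obtained for Gaussian errors. The question studied here is whether the principle can be taken literally: is the Gaussian law really the worst case?

We keep their framework. Let $X=(X_1,\dots,X_n)$ have a product distribution $P=P_1\otimes\dots\otimes P_n$ on some abstract product space. A measurable function $\zeta$ satisfies condition $(\mathcal C_v)$ if, for all $x$ and $y$,
\begin{equation}\label{Cv}
\zeta(x)-\zeta(y)\le\sum_{i=1}^nc_i(x)\ind_{x_i\ne y_i}
\quad\text{and}\quad\sum_{i=1}^nc_i^2(x)\le v,
\end{equation}
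for some measurable functions $c_i\ge0$. Convex Lipschitz functions of bounded variables are of this type, and so is the convex distance to a set. From the works of Talagrand \cite{Tal88,Tal95}, Marton \cite{Marton}, Dembo \cite{Dembo} and Samson \cite{Samson}, one knows that $Z=\zeta(X)$ satisfies
\begin{equation}\label{laplace}
Ee^{\lambda(Z-EZ)}\le Ee^{\lambda\sqrt vG}\quad\text{for all }\lambda\in\mathbb R,
\end{equation}
where $G$ is a standard normal variable (see also \cite{BLM}). This is a comparison for exponential test functions only. It bounds the tails of $(Z-EZ)/\sqrt v$ by $e^{-t^2/2}$, which exceeds the Gaussian tail $\Pb(t)=P\{G\ge t\}$ by a factor of order $t$, and this factor cannot be recovered from (\ref{laplace}). Likewise, the moment inequalities of \cite{BBLM} have the Gaussian order of growth but do not give the Gaussian moments.

For sums, the passage from sub-Gaussian bounds to true comparison theorems has a long history. Eaton \cite{Eaton} conjectured, and Pinelis \cite{Pin94} proved, that the tail of a normalized Rademacher sum is at most a constant multiple of $\Pb$. Talagrand \cite{TalMiss} and Bentkus \cite{Ben04} restored the corresponding missing factor in Hoeffding's inequalities. Through martingales, such results extend to functions with bounded differences \cite{Ben07,Pin06}. The variance factor is then a multiple of $\sum_i\|c_i\|_\infty^2$, which for a supremum can be $n$ times larger than $v$. As far as we know, no comparison of this kind was available under condition $(\mathcal C_v)$.

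We shall prove that
$$EF(Z-EZ)\le EF(\sqrt vG)$$
for every convex function $F$ with a convex derivative, and that this cannot be improved for any such $F$. The choices $F(x)=x^2$ and $F(x)=e^{\lambda x}$, $\lambda>0$, give back the variance bound and the upper half of (\ref{laplace}). The choice $F(x)=x_+^q$ gives the optimal moment inequality for each $q\ge2$, while $F(x)=(x-a)_+^2$ restores the missing factor in the upper tail. Condition $(\mathcal C_v)$ is not invariant under a change of sign, so that the lower tail requires a different argument. We recover the missing factor there too, although we do not obtain an exact comparison on that side.

The main idea is the following. Marton's coupling reveals the coordinates one after the other, and her analysis gives the same weight to each $c_i^2$. A test function that is not exponential calls for weights depending on what has been revealed so far. For a fixed order this is a serious obstacle, because $c(X)$ depends on all the coordinates and may sit precisely where the weights are large. If the order is random, a single weight can serve all the coordinates at each instant. Random subsets of coordinates have been used by Chatterjee \cite{Cha} to represent covariances. Our argument is also indebted to the martingale proofs of Gaussian inequalities in \cite{BM,Lehec} and to the use of Legendre duality on the cube in \cite{INV}.

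The paper has two parts. Section 2 contains the comparison theorems and their proofs. In Section 3 we determine the concentration rate of the convex distance, specialize to Rademacher processes, and locate a cut-off for the simultaneous bounds that are used in model selection.

\section{Gaussian comparison for product measures}

\subsection{Statement of the results}

We treat two settings at once. In the \emph{general setting} the $P_i$ are arbitrary and we put $\beta=1$. In the \emph{Rademacher setting} each $P_i$ is uniform on two points and we put $\beta=1/2$. Given $\zeta$ satisfying $(\mathcal C_v)$, let
$$\xi=\frac{\zeta(X)-E\zeta(X)}{\sqrt{\beta v}}.$$
This variable is bounded, by (\ref{Cv}). Below, $\sup_\xi$ denotes the supremum over all $n$, all product distributions allowed in the chosen setting, and all $\zeta$ satisfying $(\mathcal C_v)$.

\begin{theorem}\label{main}
In both settings, for every convex differentiable function $F$ on $\mathbb R$ whose derivative is convex,
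$$\sup_\xi EF(\xi)=EF(G).$$
In particular $E(\xi-a)_+^q\le E(G-a)_+^q$ for all $a\in\mathbb R$ and $q\ge2$.
\end{theorem}

\begin{theorem}\label{tails}
In both settings, for every real number $t$,
\begin{align}
\Pb(t)\le\sup_\xi P\{\xi\ge t\}&\le\frac{e^2}2\,\Pb(t),\label{up}\\
\Pb(t)\le\sup_\xi P\{\xi\le-t\}&\le250\,\Pb(t).\label{low}
\end{align}
Moreover, as $q\to\infty$,
\begin{equation}\label{mom}
\sup_\xi E|\xi|^q=(1+o(1))\,E|G|^q.
\end{equation}
\end{theorem}

Inequality (\ref{laplace}) follows from the variational formula for entropy and from a transportation inequality. We shall build an analogue of each of them.

\subsection{A substitute for the entropy}

We say that $F$ is \emph{admissible} if
$$F(x)=\int_{-\infty}^x(x-y)k(y)\,dy,$$
where $k:\mathbb R\to[0,\infty)$ is nondecreasing, log-concave and not constant. Such a $k$ decays at least exponentially at $-\infty$ and grows at most exponentially at $+\infty$. The function $(x-a)_+^2/2$ is admissible, with $k=\ind_{[a,\infty)}$. The conjugate $F^*(r)=\sup_x(rx-F(x))$ is finite and continuous on $[0,\infty)$.

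For $0\le t<1$ and $r>0$, define
$$u(t,x)=EF(x+\sqrt{1-t}\,G),\qquad U(t,r)=\sup_x\,(rx-u(t,x)).$$
Primes will denote derivatives with respect to the second variable. Since convolution preserves log-concavity, $u''$ is positive, nondecreasing and log-concave in $x$, and $u'=u''*\ind_{[0,\infty)}$ is a log-concave increasing bijection from $\mathbb R$ onto $(0,\infty)$. If $x$ is the solution of $u'(t,x)=r$, we set
$$I(t,r)=u''(t,x),\qquad w(t,r)=\frac{I(t,r)}r=\frac{u''(t,x)}{u'(t,x)}.$$
The preceding remarks show that
\begin{equation}\label{monot}
I(t,\cdot)\text{ is nondecreasing and }w(t,\cdot)\text{ is nonincreasing.}
\end{equation}
The function $U$ is smooth. Legendre duality and the heat equation $\partial_tu=-u''/2$ give
$$\partial_tU=I/2,\qquad U''=1/I.$$
Furthermore $u\ge F$ by Jensen's inequality, so that $U\le F^*$. We shall need the remainder
\begin{equation}\label{breg}
B_t(s,r)=U(t,s)-U(t,r)-U'(t,r)(s-r)=\int_r^s\frac{s-z}{I(t,z)}\,dz\ \ge0.
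\end{equation}

From now on, $g$ denotes a measurable function on the product space that is bounded between two positive constants. We associate with it the number $m=E_Pg$, the probability $Q=(g/m)\cdot P$ and the quantity
$$\D(g)=\frac{E_PF^*(g)-U(0,m)}m.$$
When $F(x)=e^{\lambda x}$, one finds $\D(g)=\lambda/2+D(Q\|P)/\lambda$, where $D(Q\|P)$ is the Kullback--Leibler divergence. The following claim thus plays the role of the variational formula.

\begin{claim}\label{dual}
Let $F$ be admissible and $h$ be a bounded measurable function. If $E_Qh\le\D(g)$ for every $g$, then $E_PF(h)\le EF(G)$.
\end{claim}

\begin{proof}
The assumption reads $E_P[gh-F^*(g)]\le-U(0,m)$. Taking $x=0$ in the definition of $U$ gives $-U(0,m)\le u(0,0)=EF(G)$. It remains to choose $g=F'(h)+\varepsilon$, to let $\varepsilon$ go to $0$, and to recall that $xF'(x)-F^*(F'(x))=F(x)$.
\end{proof}

We also need a chain rule. For $S\subseteq\{1,\dots,n\}$, let $g_S$ be the function obtained by integrating out, under $P$, the coordinates of $g$ that are not in $S$. Let $T_1,\dots,T_n$ be independent and uniform on $[0,1]$, and put $S_t=\{i:T_i\le t\}$. Expectations written $E_P$ or $E_Q$ also average over these times, taken independent of the point of the product space. We write $S\cup i$ and $S\setminus i$ without braces.

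\begin{claim}\label{chain}
Let
$$\mathcal A=\int_0^1E_Q\,w(t,g_{S_t})\,dt,\qquad
\mathcal B=\frac1m\sum_{i=1}^n\int_0^1E_P\,B_t(g_{S_t\cup i},g_{S_t\setminus i})\,dt.$$
Then $\mathcal A/2+\mathcal B\le\D(g)$.
\end{claim}

\begin{proof}
Consider, for $t<1$,
$$H(t)=E_PU(t,g_{S_t})=\sum_St^{|S|}(1-t)^{n-|S|}E_PU(t,g_S).$$
Differentiating this finite sum gives
$$\frac{dH}{dt}=\frac12E_PI(t,g_{S_t})+\sum_{i=1}^nE_P\left[U(t,g_{S_t\cup i})-U(t,g_{S_t\setminus i})\right].$$
Under $Q$ the coordinates in $S$ have density $g_S/m$, so that $E_PI(t,g_S)=mE_Qw(t,g_S)$. Integrating $g_{S\cup i}$ over the coordinate $i$ yields $g_{S\setminus i}$. The linear term in (\ref{breg}) therefore has expectation zero, and the bracket above may be replaced by $B_t(g_{S_t\cup i},g_{S_t\setminus i})$. Finally $H(0)=U(0,m)$, while $U\le F^*$ implies $\limsup_{t\to1}H(t)\le E_PF^*(g)$. The claim follows by integration.
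\end{proof}

\subsection{Marton's coupling in a random order}

We build a pair $(X,Y)$ with marginals $P$ and $Q$ by visiting the coordinates in increasing order of the $T_i$. When the turn of $i$ comes, the set of coordinates already visited is $S=S_{T_i}\setminus i$. Under $Q$, the conditional density of the coordinate $i$ with respect to $P_i$ is
$$\rho_i(z)=\frac{g_{S\cup i}(Y_S,z)}{g_S(Y_S)}.$$
Following Marton, we couple $P_i$ and $\rho_i\cdot P_i$ maximally. This can be done starting from either marginal, with fresh randomness at each step.
\begin{itemize}
\item[(a)] Draw $Y$ with distribution $Q$, independently of the times. At its turn, the coordinate $i$ is \emph{replaced} with probability $(1-1/\rho_i(Y_i))_+$, in which case $X_i$ is drawn from the density proportional to $(1-\rho_i)_+$. Otherwise $X_i=Y_i$.
\item[(b)] Draw $X$ with distribution $P$, independently of the times. At its turn, the coordinate $i$ is replaced with probability $(1-\rho_i(X_i))_+$, in which case $Y_i$ is drawn from the density proportional to $(\rho_i-1)_+$. Otherwise $Y_i=X_i$.
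\end{itemize}
In both constructions, given the times and the pairs $(X_j,Y_j)_{j\in S}$, the variable $X_i$ has distribution $P_i$ and $Y_i$ has density $\rho_i$. Hence $X$ has distribution $P$, $Y$ has distribution $Q$, and each of the two is independent of the times.

\begin{proposition}\label{transport}
Let $a_i(y)$ be the probability that the coordinate $i$ is replaced in construction (a), given that $Y=y$. For every admissible $F$,
$$E_Q\Big(\sum_{i=1}^na_i^2\Big)^{1/2}\le\sqrt\beta\;\D(g).$$
\end{proposition}

\begin{proof}
It is enough to show that $E_Q\sum_ic_ia_i\le\D(g)$ whenever the measurable functions $c_i\ge0$ satisfy $\beta\sum_ic_i^2\le1$. For a given $t$, write $r_i=g_{S_t\setminus i}(y)$ and $s_i=g_{S_t\cup i}(y)$. Conditioning on $T_i=t$ gives
$$a_i(y)=\int_0^1E\,(1-r_i/s_i)_+\,dt,$$
where the expectation is over $S_t$. If $s_i>r_i$, the inequality $2ab\le a^2+b^2$ yields
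$$c_i\Big(1-\frac{r_i}{s_i}\Big)\le\frac\beta2c_i^2\,w(t,s_i)+\frac{(s_i-r_i)^2}{2\beta s_iI(t,s_i)}.$$
Here is the point of the random order. For every $i$, the number $g_{S_t}(y)$ is equal either to $r_i$ or to $s_i$. By (\ref{monot}), $s_i>r_i$ therefore implies $w(t,s_i)\le w(t,g_{S_t}(y))$, and the latter weight does not depend on $i$. Summing over $i$, we get
\begin{equation}\label{pathwise}
\sum_{i=1}^nc_i\Big(1-\frac{r_i}{s_i}\Big)_+\le\frac12w(t,g_{S_t})+\sum_{i=1}^n\frac{(s_i-r_i)_+^2}{2\beta s_iI(t,s_i)}.
\end{equation}
The $i$-th term of the last sum depends only on the coordinates in $S_t\cup i$, whose density under $Q$ is $s_i/m$. Its expectation under $Q$ is thus
\begin{equation}\label{second}
\frac1mE_P\frac{(s_i-r_i)_+^2}{2\beta I(t,s_i)}.
\end{equation}
By (\ref{monot}) and (\ref{breg}),
$$B_t(s,r)\ge\frac{(s-r)^2}{2I(t,r\vee s)}.$$
When $\beta=1$, this shows that (\ref{second}) is at most $m^{-1}E_PB_t(s_i,r_i)$. In the Rademacher setting, given the other coordinates, $s_i$ takes two values $r_i\pm\Delta$ with probability $1/2$ each, where $\Delta\ge0$. For both of them $B_t(s_i,r_i)\ge\Delta^2/(2I(t,r_i+\Delta))$, whereas only the larger one contributes to (\ref{second}). The same bound therefore holds with $\beta=1/2$.

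Integrating (\ref{pathwise}) now gives $E_Q\sum_ic_ia_i\le\mathcal A/2+\mathcal B$, and Claim \ref{chain} completes the proof.
\end{proof}

\noindent\textbf{Comment.} With $F(x)=e^{\lambda x}$ and the best $\lambda$, the quantity $\D(g)$ becomes Marton's bound $\sqrt{2D(Q\|P)}$. With $F(x)=x_+^2/2$, the entropy gives way to the chi-square divergence. Indeed, fix $a\in\mathbb R$ and normalize $g$ so that $m=E(G-a)_+$. Then $U(0,m)=-am-E(G-a)_+^2/2$, and therefore
$$E_P\Big(\frac{dQ}{dP}\Big)^2\le E\Big(\frac{(G-a)_+}m\Big)^2
\quad\text{implies}\quad\D(g)\le E\Big[G\,\frac{(G-a)_+}m\Big].$$
The cost of transportation in any dimension is thus bounded by the displacement of the mean in a one-dimensional Gaussian problem with the same divergence.

\subsection{Lower tails}

For the lower tail, the coefficients $c_i$ are evaluated at $X$ while the weights depend on $Y$, and the argument leading to (\ref{pathwise}) is no longer available. We replace it by a balance between two effects. If the $c_i$ are small, the random order spreads $\sum_ic_i^2$ almost evenly over time. If they are not, the quadratic lower bound on $B_t$ is wasteful, and what we recover pays for the unevenness.

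\begin{proposition}\label{lowerprop}
Let $\lambda>0$ and $0\le\delta\le1$. Let $F$ be admissible with $k=e^\psi$, where all the slopes of the concave function $\psi$ lie in $[\lambda,(1+\delta)\lambda]$. Then
$$EF(-\xi)\le e^{384\delta^2}EF(G).$$
\end{proposition}

The bounds $e^{\lambda h}\le k(x+h)/k(x)\le e^{(1+\delta)\lambda h}$, $h\ge0$, are preserved by convolution with a nonnegative kernel. The logarithmic derivatives of $F$, $u'$ and $u''$ therefore lie in $[\lambda,(1+\delta)\lambda]$, and in particular
\begin{equation}\label{wrange}
\lambda\le w\le(1+\delta)\lambda\le2\lambda.
\end{equation}
We first improve the lower bound on $B_t$.

\begin{claim}\label{quartic}
Let $F$ be as in Proposition \ref{lowerprop} and $\Theta(b)=b^2/2+b^4/96$. For every $r>0$ and every positive probability density $\rho$ with respect to $P_i$,
$$\frac1{\beta w(t,r)}\int\Theta\big((1-\rho)_+\big)\,dP_i\le\frac1r\int B_t(r\rho,r)\,dP_i.$$
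\end{claim}

\begin{proof}
We differentiate the relation $U''(t,u'(t,x))=1/u''(t,x)$ twice. Since $u''$ is log-concave, we get
$$U''''=\frac{3(u''')^2-u''u''''}{(u'')^5}\ge\frac{2(u''')^2}{(u'')^5}.$$
As $u'u'''/(u'')^2\ge1/2$, it follows that $r^2U''''(t,r)\ge U''(t,r)/2$ for all $r>0$. The function $f(s)=U''(t,rs)/U''(t,r)$ is therefore convex. It is nonincreasing by (\ref{monot}), with $f(1)=1$, so that $f''\ge1/2$ on $(0,1]$. Hence, for $0\le s<1$,
$$f(1-s)\ge1-sf'(1)+s^2/4,\qquad f(1+s)\ge1+sf'(1).$$
On the other hand, by (\ref{breg}), for $0\le b<1$,
$$\frac1rB_t(r(1\pm b),r)=\frac1{w(t,r)}\int_0^b(b-s)f(1\pm s)\,ds.$$
Since $f'(1)\le0$, the integral with the minus sign is at least $b^2/2+b^4/48$, which settles the general setting. In the Rademacher setting $\rho$ takes two values $1\pm b$, and the sum of the two integrals is at least $b^2+b^4/48=2\Theta(b)$, as required.
\end{proof}

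\begin{proof}[Proof of Proposition \ref{lowerprop}]
We normalize $\zeta$ so that $\beta v=1$ and use construction (b). Put
$$b_i=(1-\rho_i(X_i))_+,\qquad w^{(i)}=w\big(T_i,g_{S_{T_i}\setminus i}(Y)\big),\qquad w_t=w\big(t,g_{S_t}(Y)\big),$$
and write $c_i=c_i(X)$ and $d_i=\beta c_i^2$, so that $\sum_id_i\le1$. By (\ref{Cv}),
\begin{equation}\label{start}
E_P\zeta-E_Q\zeta\le E\sum_{i=1}^nc_ib_i.
\end{equation}

Let $J=\{i:\beta\lambda c_i<2\}$, a set that depends on $X$ only. If $i\notin J$, we simply have
\begin{equation}\label{large}
c_ib_i\le c_i\le\lambda d_i/2.
\end{equation}
For the other indices we use that, for $0\le z\le4$ and $b\ge0$,
$$zb-\Theta(b)=\frac{z^2}2-\frac{(z-b)^2}2-\frac{b^4}{96}\le\frac{z^2}2-\frac{z^4}{1536},$$
as one sees by separating the cases $b\ge z/2$ and $b<z/2$. Taking $z=\beta w^{(i)}c_i$ and using (\ref{wrange}) and $\beta\ge1/2$, we obtain for $i\in J$
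\begin{equation}\label{small}
c_ib_i\le\frac{\Theta(b_i)}{\beta w^{(i)}}+\frac12d_iw^{(i)}-\frac{\lambda^3}{3072}d_i^2.
\end{equation}

Let us control the first term. Given the times and the pairs visited before $i$, the variable $X_i$ has distribution $P_i$, so that Claim \ref{quartic} applies with $r=g_S(Y)$ and $S=S_{T_i}\setminus i$. Given the times, $Y_S$ has density $g_S/m$. Consequently
\begin{equation}\label{Bterm}
E\sum_{i=1}^n\frac{\Theta(b_i)}{\beta w^{(i)}}\le\mathcal B.
\end{equation}

We turn to the second term. Given $X$, the part of the construction performed before time $t$ has the same distribution whether we condition on $T_i=t$ or on $T_i>t$. Hence
$$E[w^{(i)}\mid X]=\int_0^1E\Big[w_t\frac{\ind_{T_i>t}}{1-t}\,\Big|\,X\Big]dt.$$
Introduce
$$N_t=\sum_{i\in J}d_i\Big(\frac{\ind_{T_i>t}}{1-t}-1\Big),\qquad V=\sum_{i\in J}d_i^2.$$
Since $\lambda\le w_t$ and $\sum_id_i\le1$,
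$$E\Big[\sum_{i\in J}d_iw^{(i)}+\lambda\sum_{i\notin J}d_i\,\Big|\,X\Big]\le\int_0^1E[w_t\mid X]\,dt+\int_0^1E[w_tN_t\mid X]\,dt.$$
Given $X$, the variable $N_t$ is centered with variance $Vt/(1-t)$, while $w_t$ stays within $\delta\lambda/2$ of a constant. The last integral is therefore at most
$$\frac{\delta\lambda}2\sqrt V\int_0^1\sqrt{\frac t{1-t}}\,dt=\frac\pi4\delta\lambda\sqrt V\le\delta\lambda\sqrt V.$$
Moreover $\int_0^1Ew_t\,dt=\mathcal A$, because $Y$ has distribution $Q$ and is independent of the times.

Collecting these bounds with (\ref{start})--(\ref{Bterm}) and using Claim \ref{chain}, we reach
$$E_P\zeta-E_Q\zeta\le\frac{\mathcal A}2+\mathcal B+E\Big[\frac{\delta\lambda}2\sqrt V-\frac{\lambda^3}{3072}V\Big]\le\D(g)+\frac{192\delta^2}\lambda.$$
By Claim \ref{dual}, $EF(-\xi-192\delta^2/\lambda)\le EF(G)$. The result follows, since $F(x+h)\le e^{2\lambda h}F(x)$ for $h\ge0$.
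\end{proof}

\subsection{An extremal example and the proof of the theorems}

A single example gives all the lower bounds. Let the $X_i$ be Bernoulli variables with parameter $p\in(0,1)$, let $N$ be their sum, and set
\begin{equation}\label{example}
\ell=\lceil np+n^{2/3}\rceil,\qquad\zeta(X)=\frac{\min(N,\ell)}{\sqrt\ell}.
\end{equation}
Condition $(\mathcal C_1)$ holds: take $c_i=\ell^{-1/2}$ on the first $\min(N,\ell)$ coordinates equal to $1$, and $c_i=0$ elsewhere. As $n\to\infty$, we have $E(N-\ell)_+/\sqrt\ell\to0$, so that $\zeta(X)-E\zeta(X)$ converges in distribution to $\sqrt{1-p}\,G$. We take $p=1/2$ in the Rademacher setting, and we let $p$ go to $0$ slowly in the general setting. In both cases we get a sequence of variables $\xi$ that converges in distribution to $G$.

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
Let $F$ be admissible. Construction (a), condition (\ref{Cv}) and Proposition \ref{transport} give
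$$E_Q\zeta-E_P\zeta\le E_Q\sum_{i=1}^nc_ia_i\le\sqrt{\beta v}\;\D(g).$$
Hence $EF(\xi)\le EF(G)$ by Claim \ref{dual}. In particular $E(\xi-a)_+^2\le E(G-a)_+^2$ for all $a$.

Now let $F$ be convex with a convex derivative. The right derivative $F''$ of $F'$ is nonnegative and nondecreasing. Choose $L$ such that $\xi\ge L$, and define
$$\widetilde F(x)=F(L)+F'(L)(x-L)+\frac{F''(L)}2(x-L)_+^2+\frac12\int_{(L,\infty)}(x-a)_+^2\,dF''(a).$$
Then $\widetilde F=F$ on $[L,\infty)$ and $\widetilde F\le F$ everywhere. Since $\xi$ and $G$ are centered,
$$EF(\xi)=E\widetilde F(\xi)\le E\widetilde F(G)\le EF(G).$$
For the converse inequality, subtract from $F$ its tangent at $0$, which makes it nonnegative, and apply Fatou's lemma along the sequence built from (\ref{example}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
The three lower bounds follow from (\ref{example}). The passage from Theorem \ref{main} to (\ref{up}) is classical (see \cite{Ben04,Pin06}). Let $\gamma$ be the standard normal density and $h=\gamma(t)/\Pb(t)$. By log-concavity $\Pb(x)\le\Pb(t)e^{-h(x-t)}$ for all $x$. With $a=t-2/h$, we get
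$$P\{\xi\ge t\}\le\frac{E(G-a)_+^2}{(t-a)^2}=\frac{h^2}2\int_a^\infty(x-a)\Pb(x)\,dx\le\frac{e^2}2\Pb(t).$$

To prove (\ref{low}) we may assume $t\ge2$, since $250\,\Pb(2)>1$. Apply Proposition \ref{lowerprop} with
$$\psi(x)=t(x-t)-\frac t{61}|x-t|,\qquad\lambda=\frac{60}{61}t,\qquad\delta=\frac1{30}.$$
Here $F(t)=((1+\delta)\lambda)^{-2}$ and $F\le k/\lambda^2$. From $\gamma(x)\le\gamma(t)e^{-t(x-t)}$ we derive $Ek(G)\le122\gamma(t)/t$. Markov's inequality then gives
$$P\{\xi\le-t\}\le122\,e^{384/900}\Big(\frac{31}{30}\Big)^2\frac{\gamma(t)}t\le200\,\frac{\gamma(t)}t.$$
We conclude by using $\gamma(t)/t\le(1+t^{-2})\Pb(t)$.

It remains to prove the upper bound in (\ref{mom}). We already know that $E\xi_+^q\le EG_+^q$. For the negative part, let $q$ be large and $x_\pm=\sqrt q\pm q^{1/4}$. Let $\psi_0$ be equal to $(q-2)\log x$ on $[x_-,x_+]$ and be extended by its tangents outside this interval. Proposition \ref{lowerprop} applies to $k=q(q-1)e^{\psi_0}$, with
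$$\lambda=\frac{q-2}{x_+}\sim\sqrt q,\qquad\delta=\frac{x_+}{x_-}-1\longrightarrow0.$$
By concavity $k(x)\ge q(q-1)\max(x,0)^{q-2}$, so that $F(x)\ge\max(x,0)^q$. Using $F\le k/\lambda^2$ again, we obtain
$$E(-\xi)_+^q\le(1+o(1))(q-1)\,Ee^{\psi_0(G)}.$$
The probability density $f$ proportional to $e^{\psi_0}\gamma$ has its mode at $x_0=\sqrt{q-2}$ and satisfies $-(x-x_0)f'(x)\ge(x-x_0)^2f(x)$. An integration by parts gives $\int(x-x_0)^2f(x)\,dx\le1$, so that the mass of $f$ on $[x_-,x_+]$ tends to $1$. Hence $Ee^{\psi_0(G)}\le(1+o(1))EG_+^{q-2}$. Since $(q-1)EG_+^{q-2}=EG_+^q$, the proof is complete.
\end{proof}

\noindent\textbf{Comment.} We do not know whether Theorem \ref{main} holds for $-\xi$, or even for all convex functions $F$. Either statement would remove the $o(1)$ from (\ref{mom}) for every $q\ge2$. Some constant is unavoidable in the tail bounds, however. For a single Rademacher variable $\xi=\pm1/\sqrt2$, and $1/2>2\,\Pb(1/\sqrt2)$.

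\section{Convex distance and Rademacher processes}

\subsection{The concentration rate of the convex distance}

Talagrand's convex distance from a point $x$ to a set $A$ is
$$d_T(x,A)=\sup_\alpha\,\inf_{y\in A}\sum_{i=1}^n\alpha_i\ind_{x_i\ne y_i},$$
where $\alpha$ ranges over the vectors of the Euclidean unit ball with nonnegative entries. Choosing for $c(x)$ a vector that achieves the supremum shows that $d_T(\cdot,A)$ satisfies $(\mathcal C_1)$; see \cite{BLM,MR}. As usual, we consider only sets for which these functions are measurable, which is no restriction on finite spaces. Let
$$\rho^*(t)=\sup P\{X\in A\}\,P\{d_T(X,A)\ge t\},$$
the supremum being taken over all product spaces and all sets $A$. This is the worst case of the concentration rate considered in \cite{MR}, and Talagrand's theorem \cite{Tal95} states that $\rho^*(t)\le e^{-t^2/4}$.

\begin{theorem}\label{convexdist}
Let $s\in\mathbb R$ and $t\ge0$. If $P\{X\in A\}\ge250\,\Pb(s)$, then
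\begin{equation}\label{iso}
P\{d_T(X,A)\ge t\}\le\frac{e^2}2\,\Pb(t-s).
\end{equation}
Furthermore
$$\Pb(t/2)^2\le\rho^*(t)\le924\,\Pb(t/2)^2,$$
so that $\rho^*(t)$ is of exact order $t^{-2}e^{-t^2/4}$ as $t\to\infty$.
\end{theorem}

\begin{proof}
We follow the route of \cite{BLM,MR}, with Theorem \ref{tails} in place of the sub-Gaussian bounds. Let $\theta=Ed_T(X,A)$. Since $d_T(\cdot,A)$ vanishes on $A$,
$$P\{X\in A\}\le250\,\Pb(\theta),\qquad P\{d_T(X,A)\ge t\}\le\frac{e^2}2\Pb(t-\theta).$$
The assumption on $A$ forces $\theta\le s$, which proves (\ref{iso}). By log-concavity $\Pb(\theta)\Pb(t-\theta)\le\Pb(t/2)^2$, and $125e^2\le924$, which gives the upper bound on $\rho^*$.

Conversely, let $\zeta$ satisfy $(\mathcal C_1)$ and let $A=\{\zeta\le E\zeta(X)-s\}$. By (\ref{Cv}), $d_T(x,A)\ge t$ as soon as $\zeta(x)\ge E\zeta(X)+t-s$. Along the sequence built from (\ref{example}), $P\{X\in A\}$ tends to $\Pb(s)$, and the lower limit of $P\{d_T(X,A)\ge t\}$ is at least $\Pb(t-s)$. It remains to take $s=t/2$.
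\end{proof}

In Gaussian space, the isoperimetric inequality says that the points at distance at least $t$ from a set of measure $\Pb(s)$ have measure at most $\Pb(t-s)$, for $t>0$. Inequality (\ref{iso}) is the same statement in an arbitrary product space, up to numerical factors on the two probabilities and with no change in the distance. The end of the proof shows that no smaller profile is possible.

\subsection{Application to Rademacher processes}

Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ be a vector of independent random signs, and let $f$ be convex and $1$-Lipschitz on the Euclidean space $\mathbb R^n$. If $b(x)$ is a subgradient of $f$ at $x$, then (\ref{Cv}) holds on $\{-1,1\}^n$ with $c_i=2|b_i|$ and $v=4$. Hence $\beta v=2$.

\begin{corollary}\label{rad}
Let $Z=\sup_{b\in B}\langle b,\epsilon\rangle$, where $B$ is a nonempty subset of the Euclidean unit ball, or more generally let $Z=f(\epsilon)$ with $f$ convex and $1$-Lipschitz. For every convex $F$ with a convex derivative and every real $t$,
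$$EF(Z-EZ)\le EF(\sqrt2\,G),$$
$$P\{Z-EZ\ge t\}\le\frac{e^2}2\,\Pb(t/\sqrt2),\qquad P\{Z-EZ\le-t\}\le250\,\Pb(t/\sqrt2).$$
There is a sequence of sets $B$ along which $Z-EZ$ converges in distribution to $\sqrt2\,G$.
\end{corollary}

\begin{proof}
Only the last assertion needs a proof. Let $\ell=\lceil n/2+n^{2/3}\rceil$, with $n$ large, and let $B$ be the set of vectors having $\ell$ coordinates equal to $\ell^{-1/2}$ and the others equal to $0$. If $N$ is the number of positive signs, then $Z=(2\min(N,\ell)-\ell)/\sqrt\ell$. Up to an additive constant, this is twice the function (\ref{example}) with $p=1/2$.
\end{proof}

The tail bound used in \cite{MR} is $e^{-t^2/8}$. The bound $e^{-t^2/4}$ for the upper tail is already a consequence of the logarithmic Sobolev inequality on the cube \cite{BLM}, and optimal transportation-entropy inequalities for Bernoulli laws can be found in \cite{GRST}. What Corollary \ref{rad} adds is the extremal law. It is the analogue for suprema of the Eaton--Pinelis theorem, and it shows that the extremal variance is twice that of a single sum.

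\subsection{A cut-off for simultaneous bounds}

Oracle inequalities such as those of \cite{MR} rest on a simultaneous control of suprema $Z_m=\sup_{b\in B_m}\langle b,\epsilon\rangle$, one for each model $m$ in a finite list $\mathcal M$. The deviation $z_m$ allowed for each of them enters the penalty, and it is usually chosen by making a sum of exponentials small. We can now say which summability condition is both necessary and sufficient when nothing is known about the geometry of the sets $B_m$.

\begin{corollary}
Let $(z_m)_{m\in\mathcal M}$ be real numbers and $\Sigma=\sum_{m\in\mathcal M}\Pb(z_m/\sqrt2)$. Then
$$1-e^{-\Sigma}\le\sup P\{Z_m\ge EZ_m+z_m\text{ for some }m\in\mathcal M\}\le\frac{e^2}2\,\Sigma,$$
where the supremum is over all $n$ and all families of nonempty subsets $B_m$ of the unit ball of $\mathbb R^n$.
\end{corollary}

\begin{proof}
The upper bound follows from Corollary \ref{rad} and a union bound. For the lower bound, place copies of the extremal sets on disjoint blocks of coordinates. The variables $Z_m-EZ_m$ are then independent, and the probability tends to $1-\prod_m(1-\Pb(z_m/\sqrt2))\ge1-e^{-\Sigma}$.
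\end{proof}

Suppose for instance that the list has $M$ elements and that a common level $z>0$ is used, with
$$z^2=4\log M-2\log\log M+x.$$
As $M\to\infty$, the sum $\Sigma$ tends to $e^{-x/4}/(2\sqrt\pi)$. The worst-case probability of failure therefore drops from near $1$ to near $0$ while $z^2$ crosses a window of bounded length around $4\log M-2\log\log M$. A bound on the Laplace transform alone, even an optimal one, misses this window by $2\log\log M$.

\end{document}
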